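# Finite-rank multiplicative perturbations inside the bulk: a spectral shift formula for smooth rotationally invariant non-Hermitian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a finite-rank deformation $M=A(I+T)$ displaces the eigenvalues that stay in the bulk of a large non-Hermitian random matrix $A$. We assume that $A$ is rotationally invariant, bounded and convergent in $*$-moments, and that, possibly after conditioning, its log-density has a Hessian of order $N$. Neither independence nor convexity is required. With no normalization, $\operatorname{Tr}f(M)-\operatorname{Tr}f(A)$ converges in probability to an explicit limit. This holds for $C^2$ test functions that are harmonic near the solutions of the outlier equation, and for all $C^2$ test functions when these solutions are finitely many and separated from the eigenvalues of $A$. The limit is a non-Hermitian version of Krein's spectral shift. Under the same assumptions on $A$, we find the limit law of a diagonal resolvent entry at every point of the plane. For normal matrices with i.i.d. eigenvalues of bounded, compactly supported density, we prove the corresponding formula under an integrability condition. In that case an outlier can persist inside the bulk.

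---

A deformation of fixed rank can create outliers, and it also displaces all the other eigenvalues. Both effects are recorded by $\operatorname{Tr}f(M)-\operatorname{Tr}f(A)$, where $\operatorname{Tr}f$ is the sum of a test function $f$ over the eigenvalues. Below the outlier threshold, only the second effect remains.

For Hermitian matrices both are understood. Outliers obey the Baik–Ben Arous–Péché transition and its extensions [2, 4]. The whole displacement is given by Krein's formula [20],
$$\operatorname{Tr}f(M)-\operatorname{Tr}f(A)=\int f'(x)\,\xi(x)\,dx, \tag{1}$$
where, by interlacing, the spectral shift $\xi$ is bounded by the rank. For invariant ensembles its limit is computed by infinitesimal free probability [23].

For non-Hermitian matrices, the existing theory mainly concerns the complement of the bulk. Outliers are described in [25] for i.i.d. matrices and in [6] for bi-invariant ones. Bousseyroux and Potters [9, 10] treat general rotationally invariant matrices. In the multiplicative model [10], they obtain the outlier equation $\mathfrak t(z)=1/s$. Inside the bulk, the circular law is known to be stable at leading order [12], and exact densities are available for deformed Gaussian matrices [16, 17]. Analytic test functions, which only probe the exterior of the spectrum, are studied in [7]. We know of no general counterpart of (1). There is no interlacing, and the smallest singular values of $z-A$ contribute at the same order as the quantity to be computed.

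This paper proves such a counterpart for ensembles with a smooth density. The answer involves the Stieltjes transform and one further function, which measures the non-normality of $A$. At a bulk point $z$, the ratio $\det(z-M)/\det(z-A)$ remains random as $N\to\infty$. We identify the limiting mean of its log-modulus and show that the fluctuations at different points average out.

## 1 General setting and main results

Let $A$ be an $N\times N$ complex random matrix whose law is invariant under unitary conjugation. Write $\tau_N=N^{-1}\operatorname{Tr}$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Let
$$M=A(I+T),\qquad T=uSu^*,$$
where $u=(u_1,\dots,u_n)$ has deterministic orthonormal columns. The $n\times n$ matrix $S$ is fixed and need not be normal. Its eigenvalues are $s_1,\dots,s_n$.

We make two assumptions, with $R_0$ and $L$ independent of $N$.

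**(H1)** $\|A\|\le R_0$ with probability tending to one, and $\tau_N(p(A,A^*))$ converges in probability to a constant for every noncommutative polynomial $p$.

**(H2)** Conditionally on some $\sigma$-field, the law of $A$ restricted to $\{\|A\|\le R_0+1\}$ has a Lebesgue density $e^{-NU}$, where $\nabla U$ is $L$-Lipschitz for $\|\cdot\|_2$.

They hold for $A_0+\sigma A_1$, where $A_0$ is any rotationally invariant ensemble satisfying (H1), $A_1$ is an independent Ginibre matrix, and $\sigma>0$ is fixed. This includes the model of [10, Fig. 2]. Assumption (H2) also holds for every density proportional to $e^{-N\operatorname{Tr}V(A,A^*)}$ with $V$ a self-adjoint polynomial, convex or not. For such models, (H1) is known for instance in the elliptic case and in the strictly convex case of [18].

For $z\in\mathbb C$ and $\eta>0$, put
$$X=z-A,\qquad R=(XX^*+\eta^2)^{-1},\qquad \hat R=(X^*X+\eta^2)^{-1}, \tag{2}$$
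and define
$$\mathfrak g(z)=\lim_{\eta\downarrow0}\lim_{N\to\infty}\tau_N(X^*R),\qquad 
\mathfrak v(z)=\lim_{\eta\downarrow0}\lim_{N\to\infty}\eta\,\tau_N(R),\qquad 
\mathfrak t(z)=z\mathfrak g(z)-1. \tag{3}$$
Where the resolvent stays bounded, $\mathfrak v=0$ and $\mathfrak g,\mathfrak t$ are the transforms used in [10]. In the bulk, $\mathfrak v^2/\pi$ is the quantity identified in [19] with the mean overlap of left and right eigenvectors. Finally, set
$$\xi(z)=\log\det\Big[(I-\mathfrak t(z)S)(I-\mathfrak t(z)S)^*+|z|^2\mathfrak v(z)^2\,SS^*\Big]. \tag{4}$$
This function equals $-\infty$ exactly on the set of solutions of the outlier equation,
$$\mathcal Z=\{z:\ z\mathfrak v(z)=0\ \text{ and }\ s_j\mathfrak t(z)=1\text{ for some }j\}. \tag{5}$$

**Result 1.** *Assume (H1) and (H2).*

**(i) Continuity.** *The limits $\eta\downarrow0$ in (3) exist locally uniformly in $z$. Thus $\mathfrak g$ and $\mathfrak v$ are continuous on $\mathbb C$.*

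**(ii) Spectral shift.** *If $f\in C_c^2(\mathbb C)$ is harmonic in a neighbourhood of $\mathcal Z$, then, in probability,*
$$\operatorname{Tr}f(M)-\operatorname{Tr}f(A)\ \longrightarrow\ \nu(f):=\frac1{4\pi}\int_{\mathbb C}\Delta f(z)\,\xi(z)\,d^2z. \tag{6}$$

**(iii) Bulk and outliers together.** *Suppose that $\mathcal Z$ is finite and that, with probability tending to one, $A$ has no eigenvalue in some fixed neighbourhood of $\mathcal Z$. Then $\xi$ is locally integrable and (6) holds for every $f\in C^2_c(\mathbb C)$.*

**Remarks.**

- Nothing is assumed about the shape of the limiting spectrum or its edges. The support of $f$ may cross them.

- On an open set where $\mathfrak v=0$ and $\mathfrak t$ is holomorphic and nonconstant, $\nu$ counts the solutions of $\mathfrak t(z)=1/s_j$. These are the outliers of [10]. Where $z\mathfrak v\ne0$, the second term in (4) removes the logarithmic singularity. For normal $T$,
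$$\xi=\sum_{j}\log\big(|1-s_j\mathfrak t|^2+|s_jz|^2\mathfrak v^2\big). \tag{7}$$

- Let $A$ be a Ginibre matrix, $n=1$ and $s\neq-1$, and put $\mu=|1+s|^2-1$. In the unit disc, $\mathfrak g=\bar z$ and $\mathfrak v^2=1-|z|^2$. Hence $\mathcal Z=\emptyset$, $\xi=\log(1+\mu(1-|z|^2)_+)$, and
$$\nu(f)=\mu\int_0^{2\pi}f(e^{i\phi})\frac{d\phi}{2\pi}-\frac{\mu(1+\mu)}\pi\int_{|z|<1}\frac{f(z)\,d^2z}{(1+\mu(1-|z|^2))^2}. \tag{8}$$
There is no outlier, yet a net mass of $\mu$ eigenvalues moves from the bulk to the edge. This mass is unbounded in $s$, although the rank is one.

- For bi-invariant $A$, let $F$ be the limiting fraction of eigenvalues of modulus at most $|z|$. Then $\mathfrak t=F-1$ and $|z|^2\mathfrak v^2=F(1-F)$, see [5]. For $n=1$, (7) becomes $\xi=\log(1+\mu(1-F))$.

- For the nilpotent deformation $T=s\,u_1u_2^*$, one has $\mathcal Z=\emptyset$ and $\xi=\log(1+|sz|^2\mathfrak v^2)$. The function $\mathfrak v$ can therefore be read off from the eigenvalues of a single large pair $(A,M)$.

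- The same proof treats the additive model $A+T$. In (4), replace $\mathfrak t$ by $\mathfrak g$ and $|z|\mathfrak v$ by $\mathfrak v$.

- We make no claim inside the resonant holes $\Omega_A$ of [10] when some $s_j=-1$. Nor do we treat general test functions at an exactly critical outlier.

The next result describes the randomness that is averaged out in (6).

**Result 2.** *Assume (H1) and (H2). For every $z\in\mathbb C$, in distribution,*
$$\big[(z-A)^{-1}\big]_{11}\ \longrightarrow\ \mathfrak g(z)+\mathfrak v(z)\,\zeta, \tag{9}$$
*where $\zeta$ has density $\pi^{-1}(1+|\zeta|^2)^{-2}$ on $\mathbb C$. The entries at two distinct points $z,z'$ are asymptotically independent.*

**Remarks.**

- For Ginibre matrices this law was computed by Bousseyroux, Bouchaud and Potters [8], who conjectured that a law of this type holds in general.

- Assumption (H1) alone is not enough. Take a Haar conjugate of the direct sum of $k$ copies of one Ginibre matrix of size $N/k$, with $k\to\infty$ and $N/k\to\infty$. The functions $\mathfrak g,\mathfrak v$ are those of the Ginibre ensemble. However $\|(z-A)^{-1}\|_2/N\to0$, so the left side of (9) converges in measure to $\mathfrak g(z)$.

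Normal matrices, such as the triangular example of [10, Fig. 1], do not satisfy (H2) and behave differently.

**Result 3.** *Let $A$ be a Haar conjugate of a diagonal matrix whose entries are i.i.d. with a bounded, compactly supported density $\rho$. Put $\mathfrak g(z)=\int(z-\lambda)^{-1}\rho(\lambda)\,d^2\lambda$ and $\mathfrak v=0$ in (4). If $\xi$ is locally integrable, then (6) holds for every $f\in C_c^2(\mathbb C)$.*

**Remarks.**

- Take $n=1$ in Result 3. Suppose that $s\mathfrak t(z_*)=1$ at a bulk point $z_*$, near which $\mathfrak t$ is $C^1$ with invertible real differential. Then $\xi=\log|z-z_*|^2+h(\arg(z-z_*))+o(1)$ with $h$ continuous. If $f_0\in C_c^2$ is radial and equals $1$ near $0$, it follows that $\nu(f_0((\cdot-z_*)/\varepsilon))\to1$ as $\varepsilon\to0$. In this sense the outlier survives inside the bulk, as an excess of exactly one eigenvalue at $z_*$.

## A Proofs

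Throughout, $c,C$ denote positive constants independent of $N$. By rotational invariance we may take $u$ Haar distributed and independent of $A$ and of all auxiliary variables. We may also take $S$ upper triangular. Put $S_0=I+S$, $S_1=zS$, and
$$Y=u^*X^{-1}u,\qquad P=\frac{\det(z-M)}{\det(z-A)}=\det(S_0-S_1Y),\qquad D=\log|P|^2. \tag{10}$$
In the additive model, take $S_0=I$ and $S_1=S$ instead. By Green's formula,
$$\operatorname{Tr}f(M)-\operatorname{Tr}f(A)=\frac1{4\pi}\int\Delta f(z)\,D(z)\,d^2z. \tag{11}$$

**Quadratic forms.** If $e$ is uniform on the unit sphere of $\mathbb C^d$ and $J$ is a $d\times d$ matrix, then
$$\mathbb E|e^*Je-\tau_d(J)|^2=\frac{\|J-\tau_d(J)\|_2^2}{d(d+1)}, \tag{12}$$
$$\mathbb P\big(|e^*Je|^2<\varepsilon\,\mathbb E|e^*Je|^2\big)\le C\varepsilon^{1/4}. \tag{13}$$
For a Gaussian vector, (13) is the Carbery–Wright inequality in degree two [11]. The spherical case follows by homogeneity. In particular, $\|Je\|$ and $\|J\|_2/\sqrt d$ are comparable in probability. The second moments of Haar measure also give
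$$\mathbb E\|u^*Ju-\tau_N(J)I_n\|^2\le C\|J\|_2^2/N^2. \tag{14}$$

**Removing a row.** For a unit vector $e$, let $\beta=X^*e$ and $\Lambda=X^*(I-ee^*)X$, and let $x$ be a unit null vector of $(I-ee^*)X$. Then
$$X^{-1}e=\frac{x}{e^*Xx},\qquad 1+\beta^*(\Lambda+\eta^2)^{-1}\beta=\frac{\det(X^*X+\eta^2)}{\det(\Lambda+\eta^2)}=\frac1{\eta^2e^*Re}. \tag{15}$$

**Removing the ball in (H2).** A function with $L$-Lipschitz gradient on a convex subset of a Hilbert space extends to the whole space with $CL$-Lipschitz gradient, where $C$ is absolute [1]. Let $\tilde U$ be such an extension of $U$. Let $W$ be an independent matrix Brownian motion, whose entries at time $r$ are complex Gaussians of variance $r/N$.

Fix a small constant $r$. Let $\pi$ be the law of $A$ given $O=A+W_r$ and the $\sigma$-field of (H2). Let $\tilde\pi$ have density proportional to $\exp(-N\tilde U(a)-N\|a-O\|_2^2/r)$. Its potential has Hessian at least $N$.

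The measures $\pi$ and $\tilde\pi$ agree after conditioning on the ball of radius $R_0+1$, and $\pi(\|a\|\le R_0)\to1$ in probability. So, with probability tending to one, the $\tilde\pi$-mass of the ball of radius $R_0$ is at least half that of the ball of radius $R_0+1$. Write the first mass as $\mathcal N(\alpha)$, with $\mathcal N$ the normal distribution function. By Gaussian isoperimetry for uniformly log-concave measures [3], the second is at least $\mathcal N(\alpha+\sqrt N)$. For large $N$ this forces $\alpha\ge-\sqrt N/2$, so the second mass tends to one.

Thus $\pi$ and $\tilde\pi$ are $o(1)$ apart in total variation. After resampling $A$ from $\tilde\pi$ and increasing $L$, we may assume that (H2) holds on the whole matrix space.

**Two consequences of (H2).** The density $p=e^{-NU}$ satisfies $p(a+h)p(a-h)\ge p(a)^2e^{-NL\|h\|_2^2}$. Integrate the square root over a complex line and use Cauchy–Schwarz. This shows that a complex coordinate of $A$ in any orthonormal basis has density at most $CN$, conditionally on the others.

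By (15), $\mathbb P(\|X^{-1}e\|^2>tN)\le C/t$. Taking $e$ uniform and using (13), we get
$$\mathbb P(\omega^2>t)\le C/t,\qquad \omega:=\|X^{-1}\|_2/N. \tag{16}$$
This is the argument of [22].

Next, condition on $(I-ee^*)X$. In an eigenbasis of $\Lambda$, each coordinate of $\beta$ satisfies $|\beta_i|^2\ge c/N$ with probability at least $1/2$, given the previous ones. For fixed $\eta$, a martingale variance bound gives $\eta\beta^*(\Lambda+\eta^2)^{-1}\beta\ge c\,\eta\tau_N(R)-o(1)$ in probability. Insert this in (15), with $e$ uniform, to obtain
$$\lim_{N\to\infty}\eta\,\tau_N(R)\le C_0\qquad\text{for all } z\text{ and }\eta. \tag{17}$$

**A martingale ending at $A$.** We use Eldan's stochastic localization [15]. Take a new independent $W$. For $0<r\le1/L$, let $\mathcal F_r$ be generated by the $\sigma$-field of (H2) and $(A+W_{r'})_{r'\ge r}$. Let $A_r$ be the conditional mean of $A$ given $\mathcal F_r$, and set $A_0=A$. Time is $t=-r$, so that $r$ is the remaining time.

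The filtering equation reads $dA_r=\Sigma_r\,dB$. Here $B$ is a Brownian motion of this filtration, normalized like $W$, and the real symmetric operator $\Sigma_r$ is $2N/r$ times the conditional covariance. The conditional potential has Hessian between $2N/r-NL$ and $2N/r+NL$. The Brascamp–Lieb and Cramér–Rao inequalities therefore give
$$\|\Sigma_r-\mathrm{Id}\|\le Lr. \tag{18}$$

Let $A'_r$ be the process obtained by replacing $\Sigma_r$ by $\mathrm{Id}$ for $r\le N^{-3/4}$, and put $A'=A'_0$. Every unit real linear functional of $A-A'$ is subgaussian with variance proxy $CN^{-9/4}/N$. A net argument gives $\|A-A'\|\le CN^{-9/8}$ with probability tending to one.

By (16), $\|X^{-1}\|=O(N)$ and $\|X^{-1}u\|+\|u^*X^{-1}\|=O(\sqrt N)$ in probability. The resolvent identity then shows that, for each $z$,
$$Y(A')-Y(A)\to0,\qquad \omega(A')/\omega(A)\to1\qquad\text{in probability}. \tag{19}$$

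### A.1 Proof of (i)

We prove a local law that contains (i), using the method of characteristics (see e.g. [24]). Consider either of the two processes. Evaluate (2) at $X=z-A_r$, respectively $X=z-A'_r$, and write
$$m(r,\eta)=\eta\tau_N(R),\qquad g(r,\eta)=\tau_N(X^*R),\qquad Q=(m,g).$$

**Lemma 1.** *Statement (i) holds. Moreover, let $\mathcal K\subset\mathbb C$ be compact and $\varepsilon>0$. There are an arbitrarily small $\eta_*>0$, a constant $K_0$, and events $\mathcal G_N$ of probability tending to one, with the following properties.*

*(a) On $\mathcal G_N$, $|Q(0,\eta_*)-(\mathfrak v,\mathfrak g)|\le\varepsilon$ for all $z\in\mathcal K$.*

*(b) Let $z\in\mathcal K$ and $K_0\le K\le N\eta_*$. On $\mathcal G_N$, outside an event of probability at most $C/K$, for all $\eta\in[K/N,\eta_*]$ and $r\in[0,\eta_*]$ there is $\eta_r\ge\eta$ such that*
$$|\eta_r-\eta-\mathfrak vr|\le\varepsilon r,\qquad |Q(r,\eta_r)-(\mathfrak v,\mathfrak g)|\le\varepsilon .$$

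*Proof.* **Itô's formula.** Let
$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad G=(H-i\eta)^{-1}=\begin{pmatrix}i\eta R&X\hat R\\X^*R&i\eta\hat R\end{pmatrix}.$$
Choose a real orthonormal basis of matrix space diagonalizing $\Sigma_r^2$, with eigenvalues $\sigma_\alpha$. Let $h_\alpha$ be the Hermitizations of its elements. The drift of $G$ is $G\big(\frac1{2N}\sum_\alpha\sigma_\alpha h_\alpha Gh_\alpha\big)G$, and
$$\frac1{2N}\sum_\alpha h_\alpha Jh_\alpha=\operatorname{diag}\big(\tau_N(J_{22}),\tau_N(J_{11})\big). \tag{20}$$
If all $\sigma_\alpha=1$, the drift is $imG^2=m\,\partial_\eta G$. Since $G$ is normal, Cauchy–Schwarz and (20), applied to $|G|$, give
$$\Big\|\frac1{2N}\sum_\alpha(\sigma_\alpha-1)h_\alpha Gh_\alpha\Big\|\le Cr\,\tau_N(R^{1/2})\le Cr(m/\eta)^{1/2}.$$
Using $\operatorname{Tr}|G|^2=2Nm/\eta$, we obtain
$$dQ=(m\,\partial_\eta Q+\epsilon)\,dt+d\mathcal M,\qquad |\epsilon|\le Cr(m/\eta)^{3/2},\qquad |\partial_\eta Q|\le Cm/\eta. \tag{21}$$
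The martingale $\partial_\eta^k\mathcal M$ has quadratic variation at most $C_k\,m\,N^{-2}\eta^{-2k-3}\,dt$.

**The martingale.** Put $\delta(\eta)=\eta^{1/4}+(N\eta)^{-1/4}$ and $C_1=C_0+4$. For each $b=2^jK/N\le1$, $j\geq0$, consider the region
$$\eta\in[b,2b],\qquad r\le\min\big(1/L,\ 4b/\delta(b)\big).$$
Let $\mathcal M^b$ be the martingale part started at the beginning of this time window, with integrand multiplied by $\mathbf 1\{m(r,b)\le2C_1\}$. Note that $\eta m$ increases and $m/\eta$ decreases in $\eta$, so $m$ varies by a factor at most $2$ over $[b,2b]$. Sobolev's inequality in $\eta$ and Doob's inequality in time give
$$\mathbb E\sup\big(|\mathcal M^b|+b|\partial_\eta\mathcal M^b|\big)^2\le C(Nb)^{-7/4}.$$
Outside an event of probability $C/K$, we therefore have, for all $b$,
$$\sup\big(|\mathcal M^b|+b|\partial_\eta\mathcal M^b|\big)\le(Nb)^{-1/4}. \tag{22}$$
The rest of the argument is pathwise.

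**Backward curves.** Fix a small $r_0$, put $\kappa=r_0^{1/4}$ and $\eta_*=\kappa r_0$, and let $1/r_0\le K\le N\eta_*$. Take $\eta\in[K/N,r_0]$ with $m(0,\eta)\le C_0+3$, and solve
$$\frac{d\eta_r}{dr}=m(r,\eta_r)+\delta(\eta_r),\qquad\eta_0=\eta,\qquad 0\le r\le r_0 .$$
Since $\delta(\eta')\ge\delta(\eta'')(\eta'/\eta'')^{1/4}$ for $\eta'\le\eta''$, we have
$$r\le\tfrac43\,\eta_r/\delta(\eta_r)\le\tfrac43\,\eta_r^{3/4}. \tag{23}$$
As long as $m\le C_1$ along the curve, $\eta_r\le Cr_0$. The curve then stays in the regions above, where the indicators equal one. While $\eta_r\in[b,2b]$, the $r$-derivative of $(Q-\mathcal M^b)(r,\eta_r)$ is
$$\delta\,\partial_\eta Q-\epsilon-\frac{d\eta_r}{dr}\,\partial_\eta\mathcal M^b .$$
Use $m\,dr\le d\eta_r$ together with (21) and (23). The first two terms integrate to at most $C\int\delta(\eta')\,d\eta'/\eta'\le C\kappa$. By (22), the martingale terms sum over $b$ to at most $CK^{-1/4}\le C\kappa$. For small $r_0$, $m$ therefore never reaches $C_1$, and
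$$Q(r,\eta_r)=Q(0,\eta)+O(\kappa),\qquad \eta_r=\eta+r\big(m(0,\eta)+O(\kappa)\big). \tag{24}$$

**Comparison of the curves.** Let $\mathcal G_N$ be the event that $Q(0,r_0)$ and $Q(0,\eta_*)$ are within $r_0$ of their large-$N$ limits for all $z\in\mathcal K$. Its probability tends to one by (H1). On it, both values of $m$ are at most $C_0+1$, by (17).

With $X$ taken at remaining time $r_0$, define the convex decreasing function
$$\Psi(y)=r_0\,\tau_N\big((XX^*+r_0^2y)^{-1}\big).$$
For a curve ending at $\eta_{r_0}=\lambda r_0$, (24) gives
$$\lambda\big(1-\Psi(\lambda^2)\big)=\eta/r_0+O(\kappa). \tag{25}$$
The curve started at $\eta=r_0$ shows that $\Psi(C)\le1-c$.

Let $\eta_-\ge K/N$ be minimal such that $m(0,\cdot)\le C_0+3$ on $[\eta_-,\eta_*]$. The values of $\lambda$ for curves started in this interval form an interval $\mathcal J$. On $\mathcal J$, (25) gives $|1-\Psi(\lambda^2)|\le C\kappa/\lambda$.

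Suppose that $\mathcal J$ has length $2\ell$, with $\ell^3/\kappa$ large. Take $\lambda_2=\max\mathcal J$ and $\lambda_1=\lambda_2-\ell$. Both $\Psi(\lambda_i^2)$ equal $1+O(\kappa/\ell)$. Convexity and $\Psi(C)\le1-c$ give $\Psi(\lambda_1^2)-\Psi(\lambda_2^2)\ge c\ell^2$, a contradiction. Thus $|\mathcal J|\le C\kappa^{1/3}$.

Also $\min\mathcal J\ge cr_0^{1/3}$, by (23). By (21) and (24), the oscillation of $Q(0,\cdot)$ on $[\eta_-,\eta_*]$ is at most
$$C\kappa+C\int_{\mathcal J}\Psi(\lambda^2)\,d\lambda\le C\kappa+C\int_{\mathcal J}(1+\kappa/\lambda)\,d\lambda\le C\kappa^{1/3}.$$
In particular $m(0,\eta_-)\le C_0+2$, so $\eta_-=K/N$.

Take $K=\sqrt N$ and let $N\to\infty$. The limit of $Q(0,\eta)$ oscillates by at most $C\kappa^{1/3}$ on $(0,\eta_*]$, uniformly in $z\in\mathcal K$. This proves (i). Statements (a) and (b) follow from the oscillation bound and (24), for $r_0$ small enough. ∎

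### A.2 Proof of (ii)

Let $\mathcal K=\operatorname{supp}\Delta f$, which is disjoint from $\mathcal Z$. If $a_j,b_j$ are the diagonal entries of $S_0,S_1$, continuity gives
$$|a_j-b_j\mathfrak g|+|b_j|\mathfrak v\ge c_0>0\qquad\text{on }\mathcal K. \tag{26}$$

#### Step 1. Tail bounds

**Lemma 2.** *There are events $\mathcal G_N$ of probability tending to one such that, for large $N$, all $z\in\mathcal K$ and $t\ge1$,*
$$\mathbb P(\|Y\|>t;\mathcal G_N)+\mathbb P(|P|<1/t;\mathcal G_N)\le Ct^{-c}.$$
*The bound on $Y$ does not require (26). The constants are uniform under small changes of the diagonal of $S_0$.*

*Proof.* Use Lemma 1 with $\varepsilon$ and $\eta_*$ small compared with $c_0$, and let $\eta=K/N$. On $\mathcal G_N$, $Q(0,\eta)$ is $\varepsilon$-close to $(\mathfrak v,\mathfrak g)$ outside an event of probability $C/K$. For $K=N\eta_*$ there is no exceptional event. We work where this closeness holds.

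For any $N\times N$ matrix $J$, set
$$m[J]=\tau_N\big(\eta J^*J(1+\eta^2J^*J)^{-1}\big),\qquad g[J]=\tau_N\big(J(1+\eta^2J^*J)^{-1}\big).$$
For $J=X^{-1}$ these equal $m$ and $g$. They change by $O(1/K)$ under a change of $J$ of bounded rank. Cauchy–Schwarz gives
$$m[J]+|g[J]-\tau_N(J)|\le2\sqrt{K\,m[J]}\;\|J\|_2/N. \tag{27}$$
Take $J=X^{-1}$ and $K=\min(t,N\eta_*)$, with $t$ large. Then (14) and (16) prove the bound on $Y$.

Let $\mathcal P_j$ be the matrix $S_0-S_1Y$ formed from the leading $j\times j$ blocks of $S_0$, $S_1$ and $Y$. Put $P_j=\det\mathcal P_j$ and $P_0=1$. Since $S_0,S_1$ are triangular, a row operation and the Schur complement give
$$P_j/P_{j-1}=\alpha_j+u_j^*y,\qquad \alpha_j=a_j-b_j\,u_j^*Ju_j. \tag{28}$$
Here $y$ depends only on $A$ and $u_{<j}=(u_1,\dots,u_{j-1})$, and
$$J=X^{-1}+X^{-1}u_{<j}\,\mathcal P_{j-1}^{-1}(S_1)_{<j}\,u_{<j}^*X^{-1}.$$
Compress $J$ to the orthogonal complement of $u_{<j}$. It still differs from $X^{-1}$ by rank at most $3n$.

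We claim that $\mathbb E_{u_j}|\alpha_j|^2\ge c_1/K$ for a small $c_1>0$ and large $K$. Otherwise (12) gives
$$|a_j-b_j\tau_N(J)|\le\sqrt{c_1}+C/N,\qquad K|b_j|^2\|J\|_2^2/N^2\le 2c_1+C\eta_* .$$
By (27), this contradicts (26).

Multiplying $u_j$ by a uniform phase preserves its law and the value of $\alpha_j$. Hence $|P_j/P_{j-1}|\ge|\alpha_j|/t$ outside an event of probability $C/t$. Apply (13) to $\alpha_j$, take $K=\min(t,N\eta_*)$, and multiply over $j$. ∎

#### Step 2. An exact law for the null vector

The density used in the next proof is of the Kac–Rice type found in [16, 21].

**Lemma 3.** *Let $X$ be the sum of a fixed matrix $\tilde X$ and a matrix of i.i.d. centred complex Gaussians of variance $r/N$. Fix a unit vector $e$, and put $\tilde\Lambda=\tilde X^*(I-ee^*)\tilde X$. The unit null vector of $(I-ee^*)X$, taken with a uniform phase, is distributed as*
$$x=\sqrt{r/N}\,(\tilde\Lambda+\theta^2)^{-1/2}\gamma, \tag{29}$$
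*where $\gamma$ is a standard complex Gaussian vector and $\theta>0$ is the unique number for which $\|x\|=1$.*

*Proof.* By scaling, take $r/N=1$. Parametrize an $(N-1)\times N$ matrix by its null line $\mathbb Cx$ and its restriction $Z$ to $x^\perp$. The Jacobian is proportional to $|\det Z|^2$.

For a square matrix $Z$ with mean $\tilde Z$ and standard Gaussian noise, expansion in minors gives
$$\mathbb E|\det Z|^2=\int_0^\infty e^{-y}\det(y+\tilde Z^*\tilde Z)\,dy .$$
Here $\tilde Z^*\tilde Z$ is the compression of $\tilde\Lambda$ to $x^\perp$. The density of $x$ on the sphere is thus proportional to
$$\int_0^\infty e^{-x^*(y+\tilde\Lambda)x}\,\det(y+\tilde\Lambda)\;x^*(y+\tilde\Lambda)^{-1}x\;dy .$$
Since $\tilde\Lambda$ has a kernel, the map $(y,x)\mapsto\gamma=(y+\tilde\Lambda)^{1/2}x$ is a bijection onto a subset of $\mathbb C^N$ of full measure. Its Jacobian is $\frac12\det(y+\tilde\Lambda)\,x^*(y+\tilde\Lambda)^{-1}x$. The integrand is therefore the pullback of Gaussian measure, up to a constant. ∎

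In Steps 3–5 we work with $A'$, which is allowed by (19). We take $r=K/N$, $X=z-A'$ and $\tilde X=z-A'_r$, and apply Lemma 3 conditionally on $\mathcal F_r$ and $u$. Unless stated otherwise, $R$ and $\hat R$ now refer to $\tilde X$. A quantity is called *negligible* if it tends to zero in probability as $N\to\infty$ and then $K\to\infty$.

We realize (29) on an extension of the probability space. The row $e^*(X-\tilde X)$ is independent of $x$, so
$$e^*Xx=e^*\tilde Xx+\sqrt{r/N}\,\gamma_0, \tag{30}$$
where $\gamma_0$ is a standard complex Gaussian independent of $\gamma$. In an eigenbasis of $\tilde\Lambda$, the variable $\theta$ depends only on the moduli of the coordinates of $\gamma$.

#### Step 3. Points where $\mathfrak v(z)=0$

We show that $Y\to\mathfrak gI_n$ in probability. Fix a small $\varepsilon$, and put $\eta=2\varepsilon r$ and $e=u_1$. Apply Lemma 1 with tolerance $\varepsilon^2$ and starting point $\varepsilon r$. By monotonicity in $\eta$, $r\tau_N(R)\le\varepsilon$ outside an event of negligible probability. Markov's inequality then gives
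$$\mathbb P(\theta>\eta\mid\mathcal F_r,u)\le r\tau_N\big((\tilde\Lambda+\eta^2)^{-1}\big)\le\varepsilon+(4\varepsilon^2K)^{-1}.$$

Given the moduli, (30) is a sum of terms with independent uniform phases. Such a sum is smaller than $\delta$ times its standard deviation with probability at most $C\sqrt\delta$. Indeed, if one term has relative size at least $\sqrt\delta$, use its phase. Otherwise use the Berry–Esseen theorem.

On $\{\theta\le\eta\}$, the conditional variance is at least its value at $\theta=\eta$. That value is a positive Gaussian quadratic form. By (15), its mean is $r/(N\eta^2e^*Re)$, and the average over $e$ of $N\eta^2e^*Re/r$ is at most $4\varepsilon^3N$.

With (13), we get $\|X^{-1}e\|^2=|e^*Xx|^{-2}\le\varepsilon N$ with probability $1-O(\varepsilon^c)$, for large $K$ and $N$. Since $\varepsilon$ is arbitrary, $\omega\to0$ in probability. Now (14), (27) and Lemma 1 give $Y\to\mathfrak gI_n$.

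#### Step 4. Points where $\mathfrak v(z)>0$

For any fixed $\ell$,
$$\sup\big\{|Q(r',\eta')-(\mathfrak v,\mathfrak g)|:\ r\le r'\le\ell r,\ \ \mathfrak vr'\le\eta'\le\ell r'\big\}\quad\text{is negligible}. \tag{31}$$
To see this, apply Lemma 1 with starting point $\eta'-\mathfrak vr'+\varepsilon r'$, and use the bound on $\partial_\eta Q$ in (21).

Put $\eta=\mathfrak vr$. The convex function $\psi(y)=r\tau_N((\tilde\Lambda+y\eta^2)^{-1})$ satisfies $\psi(1)=1$ and $\psi(4)=1/2$, up to negligible errors. The quadratic form $(r/N)\gamma^*(\tilde\Lambda+y\eta^2)^{-1}\gamma$ has mean $\psi(y)$ and variance at most $\psi(y)/(y\mathfrak v^2K)$. Convexity and Chebyshev's inequality show that $\theta/\eta-1$ is negligible.

Define the conditionally Gaussian vector
$$x^\circ=\sqrt{r/N}\,(\tilde\Lambda+\eta^2)^{-1/2}\gamma. \tag{32}$$
Then $\|x-x^\circ\|$ is negligible. Moreover, let $\beta$ be any vector determined by $\mathcal F_r$ and $u$. Averaging over the phases of $\gamma$ shows that $\beta^*(x-x^\circ)$ is negligible relative to the standard deviation of $\beta^*x^\circ$. By (15) and (30),
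$$e^*Xx=\Big(\frac rN\,\frac{\det(\tilde X^*\tilde X+\eta^2)}{\det(\tilde\Lambda+\eta^2)}\Big)^{1/2}\big(\gamma'+\text{negligible}\big), \tag{33}$$
with $\gamma'$ a conditionally standard complex Gaussian. All this remains true after adding to $X$ and $\tilde X$ a matrix of bounded rank determined by $u$, since $\psi(y)$ changes by $O(1/(yK))$.

Suppose that $S_0$ is invertible, and put $\Theta=S_0^{-1}S_1$. Define
$$X_j=X-\sum_{i\le j}u_i\sum_k\Theta_{ik}u_k^*,\qquad\text{so that}\qquad P=\det S_0\,\frac{\det X_n}{\det X_0}.$$
With $e=u_j$, the matrices $X_{j-1}$ and $X_j$ have the same $x$ and the same $\tilde\Lambda$. Also $\det X_j/\det X_{j-1}=e^*X_jx/e^*X_{j-1}x$. Apply (33) to both and multiply over $j$:
$$D=\log|\det S_0|^2+\log\frac{\det(\tilde X_n^*\tilde X_n+\eta^2)}{\det(\tilde X^*\tilde X+\eta^2)}+\Xi+\text{negligible}.$$
Here $\Xi$ is a sum of $n$ terms $\log|\gamma'|^2-\log|\gamma''|^2$, with $\gamma',\gamma''$ conditionally standard. Thus $\mathbb E[\Xi\mid\mathcal F_r,u]=0$ and $\mathbb E\,\Xi^4\le C$.

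The ratio of regularized determinants is the ratio of the determinants of the Hermitizations minus $i\eta$. By (14) and (31), up to a negligible error it equals
$$\det\begin{pmatrix}I-\bar{\mathfrak g}\Theta^*&-i\mathfrak v\Theta\\-i\mathfrak v\Theta^*&I-\mathfrak g\Theta\end{pmatrix}=\det\big[(I-\mathfrak g\Theta)(I-\mathfrak g\Theta)^*+\mathfrak v^2\Theta\Theta^*\big].$$
The equality holds because the two blocks in the second column commute. Since $S_0-\mathfrak gS_1=I-\mathfrak tS$, we conclude that
$$D(z)-\xi(z)-\Xi\quad\text{is negligible}. \tag{34}$$

#### Step 5. Decorrelation

As in the work of Cipolloni, Erdős and Schröder on i.i.d. matrices [13, 14], decorrelation will come from a two-resolvent bound. Let $z\ne z'$, with $\mathfrak v=\mathfrak v(z)>0$ and $\mathfrak v'=\mathfrak v(z')>0$. Let $G,G'$ be the Hermitized resolvents of $z-A'_r$ and $z'-A'_r$, at $\eta=\mathfrak vr$ and $\eta'=\mathfrak v'r$. With $E_1,E_2$ the two block projections, define the $2\times2$ matrix
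$$\Phi_{ab}(r)=\frac rN\operatorname{Tr}(E_aGE_bG'^*).$$

**We claim that $\Phi(K/N)$ is negligible.** First we show that $\|\Phi\|\le1-c$, where $c>0$ depends only on $z,z'$ and $R_0$, outside an event of negligible probability.

Let $J,J'$ be $E_aG,E_aG'$ normalized in $\|\cdot\|_2$. Let $V$ be any unitary of the form $e^{i\phi_1}E_1+e^{i\phi_2}E_2$. We have $\|GH\|\le1$ and $\|E_aG\|_2^2\sim N/r$. Also $VH=H\check V$, where $\check V$ has the two phases exchanged. Hence $JVH$ and $J'H'$ have negligible Hilbert–Schmidt norms. Since $H-H'$ is $|z-z'|$ times a unitary,
$$\|H\|\,\|JV-J'\|_2\ge|z-z'|-\text{negligible}.$$
This bounds $\operatorname{Re}\operatorname{Tr}(JVJ'^*)$ away from one, uniformly in $V$. So each row of $\Phi$ has $\ell^1$ norm at most $1-c$. The same argument with $GE_b$ treats the columns, and the bound on $\|\Phi\|$ follows.

Now let the remaining time decrease from $\ell K/N$ to $K/N$, and put $\varsigma=\log(\ell K/(Nr))$. The process is Brownian on this interval. Itô's formula and (20) give
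$$d\Phi=\Big(\Phi\begin{pmatrix}0&1\\1&0\end{pmatrix}\Phi-\Phi+O\big(|m-\mathfrak v|+|m'-\mathfrak v'|\big)\Big)\,d\varsigma+d\mathcal M' .$$
While $m,m'$ are bounded, $\Phi$ is bounded and $\mathcal M'$ has quadratic variation at most $CN^{-2}r^{-3}dt$, hence at most $C/K^2$ in total. By (31) and Gronwall's lemma, $\Phi$ follows the equation without its last two terms, up to a negligible error. Along that equation, $d\|\Phi\|/d\varsigma\le\|\Phi\|^2-\|\Phi\|\le-c\|\Phi\|$. Thus $\|\Phi(K/N)\|\le\ell^{-c}+\text{negligible}$. Since $\ell$ is arbitrary, the claim is proved.

**Separation of the null vectors.** Return to $r=K/N$. Let $\Pi$ be the spectral projection of $\tilde X^*\tilde X$ on $[0,\ell^2\eta^2]$, and $\Pi^\perp=I-\Pi$. By (31) and the claim,
$$r\tau_N(\Pi^\perp\hat R)\le2/\ell+\text{negligible},\qquad r\tau_N(\Pi\hat R')\le(1+\ell^2)\frac{\mathfrak v}{\mathfrak v'}\,\Phi_{22}=\text{negligible}.$$
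By (32), with $e=u_j$, the null vector at $z$ is therefore close to the range of $\Pi$. The null vector at $z'$ is close to its orthogonal complement. By (13), (15) and (16), the quantities
$$\frac{\|\Pi^\perp(z-A')^{-1}\|_2}N,\quad\frac{\|\Pi^\perp(z-A')^{-1}u\|_2}{\sqrt N},\quad\frac{\|\Pi(z'-A')^{-1}\|_2}N,\quad\frac{\|\Pi(z'-A')^{-1}u\|_2}{\sqrt N} \tag{35}$$
tend to zero in probability as $N$, then $K$, then $\ell$ tend to infinity.

**The covariance.** Let $F=\varphi(Y)\chi(\omega^2)$, evaluated at $z$, with $\varphi,\chi$ real, smooth and compactly supported. Let $F'$ be a function of the same kind at $z'$. We show that, for every fixed $K_1$,
$$\mathbb E\operatorname{Cov}(F,F'\mid\mathcal F_{K_1/N},u)\to0. \tag{36}$$

The differential of $F$ is $\operatorname{Re}\operatorname{Tr}(\mathcal D\,dX)$, where
$$\mathcal D=X^{-1}u\,c_2\,u^*X^{-1}+c_3N^{-2}X^{-1}(X^{-1})^*X^{-1}.$$
The $n\times n$ matrix $c_2$ and the scalar $c_3$ are bounded and vanish when $\omega$ is large. Averaging over $u$ shows that $\|\mathcal D\|_2/N$ is bounded in $L^4$.

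The Gaussian covariance identity bounds the modulus of (36) by
$$K_1\int_0^1N^{-2}\,\mathbb E\,|\operatorname{Tr}(\mathcal D^*\mathcal D'_\varrho)|\,d\varrho .$$
Here $\mathcal D'_\varrho$ is the corresponding matrix for $F'$, evaluated after the last increment, of duration $K_1/N$, is replaced by a copy with correlation $\varrho$.

For $K\ge K_1$, this replacement preserves the law of $A'$ given $\mathcal F_{K/N}$ and $u$. So (35) applies to $\mathcal D'_\varrho$ as well, uniformly in $\varrho$. Finally,
$$|\operatorname{Tr}(\mathcal D^*\mathcal D'_\varrho)|\le\|\Pi^\perp\mathcal D\|_2\|\mathcal D'_\varrho\|_2+\|\mathcal D\|_2\|\Pi\mathcal D'_\varrho\|_2 ,$$
which proves (36).

#### Step 6. Conclusion

Put $\bar D=(D-\xi)\mathbf 1_{\mathcal G_N}$, with $D$ computed from $A$ and $\mathcal G_N$ as in Lemma 2. By that lemma, $\bar D(z)$ is bounded in $L^4$, uniformly on $\mathcal K$. By (11) and dominated convergence, it suffices to show that
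$$\mathbb E[\bar D(z)\bar D(z')]\to0\qquad\text{for distinct }z,z'\in\mathcal K. \tag{37}$$
If $\mathfrak v$ vanishes at either point, this follows from Step 3. Assume that it vanishes at neither.

Suppose first that $S_0$ is invertible. By Lemma 2, (16) and (19), for any $\varepsilon>0$ there are functions $F,F'$ as in Step 5 that are within $\varepsilon$ of $\bar D(z)+\xi(z)$ and $\bar D(z')+\xi(z')$ in $L^2$, for large $N$. The fourth-moment bounds upgrade (34) to the convergence of $\bar D-\Xi$ to zero in $L^2$. So, for a large fixed $K_1$ and large $N$, the conditional means of $F,F'$ given $\mathcal F_{K_1/N}$ and $u$ are within $2\varepsilon$ of $\xi(z),\xi(z')$ in $L^2$. Together with (36), this bounds the upper limit of the modulus in (37) by $C\varepsilon$.

If $S_0$ is singular, replace it by $S_0+\varepsilon I$, and $\xi$ by the corresponding value of
$$\log\det\big[(S_0-\mathfrak gS_1)(S_0-\mathfrak gS_1)^*+\mathfrak v^2S_1S_1^*\big].$$
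By Lemma 2, this changes $\bar D$ by an amount that tends to zero in $L^2$ with $\varepsilon$, uniformly for large $N$. This proves (37), and hence (ii). ∎

### A.3 Proof of (iii)

Choose small disjoint discs around the points of $\mathcal Z$, with closures inside the neighbourhood that is free of eigenvalues of $A$. By (ii), $\Delta\xi\ge0$ on each punctured disc. Since $\xi$ is continuous there and bounded above, it extends subharmonically to the whole disc. Thus $\xi$ is locally integrable, and $\nu$ is a finite positive measure on each disc.

Let $f\in C_c^2$ be real and $\varepsilon>0$. Choose $f_-\le f\le f_+$ in $C_c^2$, equal to $f$ outside the discs, constant near each point of $\mathcal Z$, and with $f_+-f_-\le\varepsilon$. With probability tending to one, $\operatorname{Tr}f(M)-\operatorname{Tr}f(A)$ lies between the corresponding quantities for $f_-$ and $f_+$. By (ii), these converge to $\nu(f_\pm)=\nu(f)+O(\varepsilon)$. ∎

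### A.4 Proof of Result 2

Take $n=1$ and $e=u_1$. If $\mathfrak v(z)=0$, the statement is Step 3.

Otherwise $Y=e^*x/e^*Xx$, by (15). By Step 4 we may replace $x$ by $x^\circ$ in the numerator and in (30). These two variables are then jointly Gaussian, conditionally on $\mathcal F_r$ and $u$. Regress the numerator on the denominator. By the Sherman–Morrison formula, the regression coefficient is $e^*\hat R\tilde X^*e$ and the residual variance is $(r/N)\,e^*\hat Re$. The denominator has variance $r/(N\eta^2e^*Re)$. Up to a negligible error, therefore,
$$Y=e^*\hat R\tilde X^*e+\eta\sqrt{(e^*Re)(e^*\hat Re)}\;\frac{\gamma_1}{\gamma_2},$$
where $\gamma_1,\gamma_2$ are conditionally independent standard complex Gaussians. By (14) and (31), the two coefficients converge to $\mathfrak g$ and $\mathfrak v$. The ratio $\gamma_1/\gamma_2$ has the density stated in (9).

This argument identifies the limiting law even conditionally on $\mathcal F_{K/N}$ and $u$. Asymptotic independence then follows from (36), since the cutoff $\chi$ can be removed by (16). ∎

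### A.5 Proof of Result 3

Let $z$ range over the compact set $\operatorname{supp}\Delta f$. Since $\rho$ is bounded, $\mathbb E|z-\lambda|^{-3/2}\le C$ for an eigenvalue $\lambda$. Subadditivity of $y\mapsto y^{3/4}$ gives $\mathbb E\,\omega^{3/2}\le CN^{-1/2}$. The von Bahr–Esseen inequality gives the same bound for $\mathbb E|\tau_N(X^{-1})-\mathfrak g|^{3/2}$. By (14),
$$\mathbb E\|Y-\mathfrak gI_n\|^{3/2}\le CN^{-1/2}. \tag{38}$$

Fix two disjoint closed discs of positive $\rho$-mass. Let $\mathcal G_N$ be the event that each contains at least $cN$ eigenvalues. Its probability tends to one. On $\mathcal G_N$, for every scalar $\alpha$, the normal matrix $X^{-1}-\alpha$ has at least $cN$ singular values larger than $c$. This property persists under changes of bounded rank.

In (28) we therefore have $\mathbb E_{u_j}|\alpha_j|^2\ge c|zs_j|^2/N$, by (12), while $\alpha_j=1$ if $s_j=0$. The last paragraph of the proof of Lemma 2, together with (38), yields
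$$\|D(z)\mathbf 1_{\mathcal G_N}\|_{L^2}\le C\big(\log N+\big|\log|z|\big|\big). \tag{39}$$

Let $\mathcal Z_N=\{\xi<-\frac16\log N\}$. By (38), $\|Y-\mathfrak gI_n\|\le N^{-1/6}$ outside an event of probability $CN^{-1/4}$. Off $\mathcal Z_N$, this inequality implies $|D-\xi|\le CN^{-1/12}$. The exceptional event is controlled by (39).

On $\mathcal Z_N$ we have $\log N\le6|\xi|$, so (39) gives
$$\int_{\mathcal Z_N}\mathbb E\big[|D-\xi|\mathbf 1_{\mathcal G_N}\big]\,d^2z\le C\int_{\mathcal Z_N}\big(|\xi|+\big|\log|z|\big|\big)\,d^2z\longrightarrow0 .$$
Hence $D\to\xi$ in $L^1(\operatorname{supp}\Delta f)$, in probability, and (11) concludes the proof. ∎
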